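# On the Adaptive Filtering and Control of Finite Partially Observed Markov Decision Processes Without Forgetting

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider finite partially observed Markov decision processes whose transition matrices are continuously differentiable in an unknown parameter and have a fixed pattern of zeros. No mixing, contraction or observability condition is imposed. For almost every parameter and every policy, we show that the information state recomputed from the known initial distribution with a $\sqrt t$-consistent estimate converges in mean to the true one. No slower rate suffices for all such models, and the exceptional parameters can be dense. Under the same conditions, a certainty-equivalent policy is asymptotically optimal from the current information state in the long-run average sense.**

## I. INTRODUCTION

An adaptive controller for a partially observed Markov decision process (POMDP) must compute the information state from an estimated model. Following [1] and [6], Hsu, Chuang and Arapostathis [7] proved that the resulting error vanishes under two conditions. The first concerns the *structure* of the transition matrices, and makes the filter forget its past geometrically. The second concerns the *speed* of the estimates. Other results on wrongly specified filters also rest on some form of forgetting: mixing in [3], [10], uniqueness of an invariant measure in [2], and contraction in the recent average-cost bounds of [4]. Yet a filter may never forget, even when the hidden chain is irreducible and aperiodic [8].

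We ask whether speed alone can replace structure. Comparing likelihoods shows that a parameter error $\delta$ changes the filter at time $t$ by $O(\delta\sqrt t)$ in mean. This settles errors of order $o(t^{-1/2})$, but says nothing at the parametric rate $t^{-1/2}$, which is what estimators attain.

We show that the parametric rate is enough. For a finite, continuously differentiable model with a fixed zero pattern, and for almost every parameter $\theta$, all filters with parameters within $K/\sqrt t$ of $\theta$ asymptotically agree on the whole interval $[0,t]$. This holds uniformly over policies (Theorem 3.6), and leads to an adaptive policy (Theorem 3.7). The constant $K$ cannot be replaced, for all models, by any sequence tending to infinity (Theorem 3.8). In exchange for dropping the structural condition of [7], we exclude a null set of parameters, require a rate, and recompute the filter from the stored record. Each of these restrictions is needed.

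The main step is to show that the Fisher information in the hidden state, given the observations, is $o(t)$. We use occupation measures, as in [2], and Kunita's filter started from a known state in the remote past [9]. A rank condition takes the place of ergodicity. For models without observations the question is close to the coin problem for bounded-width branching programs, where the sensitivity is only polylogarithmic in $t$ [12]. Theorem 3.8 shows that observations can raise it almost to $\sqrt t$.

Section II describes the model and the adaptive scheme. Section III contains the results. One lemma is proved in the Appendix.

## II. PRELIMINARIES

### A. Partially Observed Markov Decision Process

The state space $\boldsymbol X=\{1,\dots,N_x\}$, observation space $\boldsymbol Y=\{1,\dots,N_y\}$ and action space $\boldsymbol U$ are finite. The dynamics are
$$Q(y,u,\theta)_{ij}=\mathrm{Prob}(X_{t+1}=j,\,Y_{t+1}=y\mid X_t=i,\,U_t=u).$$
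We write $\boldsymbol\Psi$ for the probability row vectors on $\boldsymbol X$, $e^i$ for the unit row vectors, and $\mathbf 1$ for the column of ones. The following is assumed throughout.

*Assumption 2.1:* The set $\Theta\subset\mathbb R^d$ is open, each $Q(y,u,\cdot)$ is continuously differentiable on $\Theta$, and the positions of its zero entries do not depend on $\theta$.

A real-analytic family on a connected open set meets the last requirement after a closed null set is removed.

For a word $w=(u_0,y_1,\dots,u_{k-1},y_k)$, $k\ge0$, put $Q_\theta(w)=Q(y_1,u_0,\theta)\cdots Q(y_k,u_{k-1},\theta)$. Let $W_t$ be the word recorded up to time $t$. For a known initial distribution $\psi_0$, the information state is
$$\psi_t^\theta=\frac{\psi_0Q_\theta(W_t)}{\psi_0Q_\theta(W_t)\mathbf 1}.$$
Since the zero pattern is fixed, $\psi_t^\eta$ is almost surely defined for all $\eta\in\Theta$. We omit $\theta$ when it is clear. Then $\psi_{t+1}=T(\psi_t,Y_{t+1},U_t)$, where
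$$V(\psi,y,u)=\psi Q(y,u)\mathbf 1,\qquad T(\psi,y,u)=\psi Q(y,u)/V(\psi,y,u).$$

A policy $\pi$ selects $U_t$, possibly at random, on the basis of $W_t$. It induces a law $\mathbb P^\pi_{\psi_0,\theta}$ with expectation $\mathbb E^\pi_{\psi_0,\theta}$. A *pure* policy is a map $\sigma$ from finite observation strings to $\boldsymbol U$. The set $\Sigma$ of pure policies is compact and metrizable in the product topology. On a finite horizon every policy is a mixture of pure ones, since its random choices can be made in advance.

Let $F_k(\sigma)$ be the set of the $N_y^k$ words of length $k$ whose actions follow $\sigma$, and let $\sigma^y$ be the continuation of $\sigma$ after the observation $y$. If $\sigma_t$ is the continuation at time $t$, then $Z_t=(\psi_t,\sigma_t)$ is a Markov chain on the compact space $\boldsymbol Z=\boldsymbol\Psi\times\Sigma$. Its transition operator is
$$P_\theta g(\psi,\sigma)=\sum_yV(\psi,y,u)\,g\big(T(\psi,y,u),\sigma^y\big),\tag{1}$$
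where $u$ is the first action of $\sigma$. For continuous $g$, this is jointly continuous in $(\theta,\psi,\sigma)$, because each term tends to zero where $V$ vanishes. We write $\mathbb P_z$ for the law of the process started from $z\in\boldsymbol Z$.

### B. Ergodic Control

For a cost $c:\boldsymbol X\times\boldsymbol U\to\mathbb R$, define
$$J_\theta(\psi,\pi)=\limsup_{n\to\infty}\frac1n\,\mathbb E^\pi_{\psi,\theta}\sum_{t<n}c(X_t,U_t),\qquad v_\theta(\psi)=\inf_\pi J_\theta(\psi,\pi).$$
Let $v^n_\theta(\psi)$ be the minimal expected average cost over $n$ stages. Every finite POMDP has a uniform value [11]; in particular, $v_\theta^n(\psi)\to v_\theta(\psi)$. The convergence is uniform in $\psi$, since each $v^n_\theta$ is $\|c\|_\infty$-Lipschitz. Passing to the limit in the dynamic programming recursion gives
$$v_\theta(\psi)\le\sum_yV(\psi,y,u)\,v_\theta\big(T(\psi,y,u)\big)\quad\text{for all }\psi,u.\tag{2}$$
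Without forgetting, $v_\theta$ may depend on $\psi$.

### C. Adaptive Control

As in [7], the estimates are taken as given.

*Assumption 2.2:* The estimate $\hat\theta_t\in\Theta$ is a function of $W_t$. Under the policy in use and the true parameter $\theta$, the sequence $\sqrt t\,|\hat\theta_t-\theta|$ is bounded in probability.

The estimated information state is $\hat\psi_t=\psi_t^{\hat\theta_t}$. If the estimate changes only when $t$ is a power of two, computing $\hat\psi_0,\dots,\hat\psi_t$ takes $O(t)$ filter steps.

Recomputation cannot be omitted. Suppose a hidden bit is drawn at the first step with mean $\theta$ and then frozen, while the observations are independent Bernoulli$(\theta)$ variables. The purely recursive filter of [7] then keeps its first estimate of the bit forever.

The adaptive policy $\pi^a$ works in blocks. At time $t=l^2$, $l\ge0$, it selects a pure policy that is optimal for the $(2l+1)$-stage problem with parameter $\hat\theta_t$ and initial distribution $\hat\psi_t$. It follows that policy until time $(l+1)^2$.

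### D. Scores and Observation Matrices

A dot denotes the partial derivative in a fixed coordinate of $\theta$. Constants $C$ are uniform over policies, initial distributions, times, and compact sets of parameters. The score
$$S_t=\sum_{r=1}^t\frac{\dot Q(Y_r,U_{r-1})_{X_{r-1}X_r}}{Q(Y_r,U_{r-1})_{X_{r-1}X_r}}$$
is a martingale with bounded increments for $\mathcal G_t=\sigma(W_t,X_0,\dots,X_t)$. Hence
$$\|S_t-S_r\|_{L^p}\le C_p\sqrt{t-r},\qquad 1\le p<\infty.\tag{3}$$
Differentiating the sum over hidden paths gives Fisher's identities
$$\mathbb E[S_t|W_t]=\frac{\psi_0\dot Q(W_t)\mathbf 1}{\psi_0Q(W_t)\mathbf 1},\qquad \mathbb E[S_t|W_t,X_0,X_t]=\frac{\dot Q(W_t)_{X_0X_t}}{Q(W_t)_{X_0X_t}},\tag{4}$$
$$G_t:=\frac{\dot\psi_t(X_t)}{\psi_t(X_t)}=\mathbb E[S_t|W_t,X_t]-\mathbb E[S_t|W_t].\tag{5}$$
Define
$$\mathcal I_t(\theta)=\sup_{\psi_0,\pi}\mathbb E^\pi_{\psi_0,\theta}\,G_t^2 .$$
This is the largest Fisher information that $X_t$ can add to $W_t$. It is lower semicontinuous in $\theta$ and at most $Ct$. Pure policies suffice in the supremum.

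Let $\Lambda_t$ be the likelihood ratio of $\theta$ to $\eta$ on $\mathcal G_t$. Applying the identity $\sum p^2/q=1+\sum(p-q)^2/q$ at each step gives
$$\mathbb E^\pi_{\psi_0,\eta}\Lambda_t^2\le(1+C|\eta-\theta|^2)^t.\tag{6}$$

For a finite set $F$ of words, let $M_F(\theta)$ be the matrix with columns $Q_\theta(w)\mathbf 1$, $w\in F$. We call $\theta$ *regular* if each $M_F$ has constant rank on some neighborhood of $\theta$, which may depend on $F$. The rank need not be full. For example, if the entries of $Q$ are polynomials with rational coefficients, every $\theta$ with algebraically independent coordinates is regular.

We call $\theta$ *weakly regular* if, for every $F$ and every coordinate direction, $\nu M_F(\theta)=0$ implies that $\nu\dot M_F(\theta)$ lies in the row space of $M_F(\theta)$.

## III. MAIN RESULT

Suppose a policy cannot distinguish two initial distributions. The first lemma says that, at almost every parameter, a change of parameter separates them to first order no more than a change of initial condition would.

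*Lemma 3.1:*

1) Every regular point, and almost every point of $\Theta$, is weakly regular.
2) Let $\theta$ be weakly regular, and suppose $\nu Q(w)\mathbf 1=0$ for all $w\in\bigcup_kF_k(\sigma)$. Then there is a row vector $\nu'$ with $\nu\dot Q(w)\mathbf 1=\nu'Q(w)\mathbf 1$ for all these words.

*Proof:* Let $r$ be the rank of $M=M_F(\theta)$. If $\theta$ is regular, the minors of order $r+1$ have zero gradient at $\theta$. The same holds at almost every $\theta$, simultaneously for all $F$. Indeed, there are countably many minors, and the gradient of a $C^1$ function vanishes almost everywhere on its zero set.

At such a point let $\nu M=0$ and $Mb=0$. Choose constant matrices $A,B$ with $AMB=\mathrm{Id}_r$. By the Cauchy–Binet formula,
$$D(\eta)=\det\left[\begin{pmatrix}A\\ \nu\end{pmatrix}M_F(\eta)\begin{pmatrix}B&b\end{pmatrix}\right]$$
is a linear combination of minors of order $r+1$. The matrix in brackets equals $\mathrm{diag}(\mathrm{Id}_r,0)$ at $\theta$, so $0=\dot D(\theta)=\nu\dot Mb$. Thus $\nu\dot M$ annihilates the kernel of $M$, which proves 1).

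In 2), the vectors $\nu'$ that work for all words of length at most $k$ form a nonempty affine subspace. These subspaces decrease with $k$, so they have a common point. ∎

We next introduce two quantities that bound the growth of information over $k$ steps. For $z=(\psi,\sigma)$, with expectations under $\mathbb P_z$, put
$$a_k(\theta,z)=k^{-1/2}\big\|\mathbb E[S_k|W_k,X_0,X_k]-\mathbb E[S_k|W_k]\big\|_{L^2},$$
$$b_k(\theta,z)=k^{-1/2}\sup_\gamma\mathbb E[\gamma(W_k)S_k].$$
The supremum is over *admissible* $\gamma$. This means that $\mathbb E\gamma(W_k)^2\le1$ and that, for some row vector $\nu$,
$$\gamma(w)\,\psi Q(w)\mathbf 1=\nu Q(w)\mathbf 1\quad\text{for all }w\in F_k(\sigma).\tag{7}$$
By (3), both quantities lie in $[0,C]$.

*Lemma 3.2:* Under a pure policy, for $t\ge2k$,
$$\|G_t\|_{L^2}\le\Big(\sum_{r<t}\mathbb E\,(a_k+b_k)^2(\theta,Z_r)\Big)^{1/2}+C\sqrt k.$$

*Proof:* Put $m=\|G_t\|_{L^2}$ and $f_r=\mathbb E[G_t|\mathcal G_r]$. By the Markov property, $f_r$ is a function of $(W_r,X_r)$. By (5), $\mathbb E[f_r|W_r]=0$ and
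$$m^2=\mathbb E[G_tS_t]=\sum_{i=1}^t\kappa_i,\qquad\kappa_i=\mathbb E[(f_i-f_{i-1})(S_i-S_{i-1})].$$
For $0\le r\le t-k$ let $g_r=f_{r+k}-f_r$ and $\Delta_r=S_{r+k}-S_r$. Orthogonality of martingale increments gives
$$\mathbb E[g_r\Delta_r]=\kappa_{r+1}+\dots+\kappa_{r+k},\qquad\sum_r\mathbb Eg_r^2\le km^2.$$
All but at most $2k$ indices $i$ occur in exactly $k$ of these sums. By the Cauchy–Schwarz inequality, the remaining $|\kappa_i|$ add up to at most $Cm\sqrt k$. Therefore
$$km^2\le\sum_r\mathbb E[g_r\Delta_r]+Cmk^{3/2}.\tag{8}$$

Given $W_r$, the process from time $r$ has law $\mathbb P_{Z_r}$. Since $g_r$ is a function of $(W_{r+k},X_r,X_{r+k})$,
$$\begin{aligned}\mathbb E[g_r\Delta_r|W_r]={}&\mathbb E\Big[g_r\big(\mathbb E[\Delta_r|W_{r+k},X_r,X_{r+k}]-\mathbb E[\Delta_r|W_{r+k}]\big)\Big|W_r\Big]\\&+\mathbb E\big[\mathbb E[g_r|W_{r+k}]\,\Delta_r\,\big|W_r\big].\end{aligned}$$
Now $\mathbb E[g_r|W_{r+k}]=-\mathbb E[f_r|W_{r+k}]$. By Bayes' rule, this function of the last $k$ letters satisfies (7) at $Z_r$, with $\nu(x)=-\psi_r(x)f_r(W_r,x)$. Hence
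$$\mathbb E[g_r\Delta_r|W_r]\le\sqrt k\,(a_k+b_k)(\theta,Z_r)\,\mathbb E[g_r^2|W_r]^{1/2}.$$
Insert this in (8), apply the Cauchy–Schwarz inequality, and divide by $km$ if $m>0$. ∎

We say that $\theta_n\to\theta$ *preserves ranks* if, for each $F$, the matrices $M_F(\theta_n)$ and $M_F(\theta)$ have equal rank for large $n$. Constant sequences preserve ranks, and so do all sequences converging to a regular point.

*Lemma 3.3:*

1) The function $a_k$ is continuous. If $z_n\to z$ and $\theta_n\to\theta$ preserves ranks, then $\limsup_nb_k(\theta_n,z_n)\le b_k(\theta,z)$.
2) For every $\theta$ and $z$, $b_k(\theta,z)\to0$ as $k\to\infty$.

*Proof:* 1) The set $F=F_k(\sigma)$ is locally constant in $\sigma$. By (4) and Pythagoras' theorem, $ka_k^2$ is a finite signed sum of terms $\dot p^2/p$, taken to be zero when $p=0$. Here $p$ is either $\psi(i)Q(w)_{ij}$ or $\psi Q(w)\mathbf 1$. These terms are continuous because $|\dot p|\le Ckp$.

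Now let $p_n(w)$ and $p(w)$ be the probabilities of $w\in F$ at $(\theta_n,z_n)$ and $(\theta,z)$. Take admissible $\gamma_n$ within $1/n$ of the supremum, and put $\Gamma_n=\gamma_np_n$. Then $|\Gamma_n|\le\sqrt{p_n}$. Along a subsequence realizing the upper limit, $\Gamma_n$ therefore converges to a vector $\Gamma$ that vanishes wherever $p$ does.

Appending the row $\Gamma_n$ to $M_F(\theta_n)$ does not raise its rank. Rank is lower semicontinuous and $\theta_n\to\theta$ preserves ranks, so $\Gamma$ lies in the row space of $M_F(\theta)$. Also $\sum_{p>0}\Gamma^2/p\le1$, so $\Gamma/p$ is admissible. Finally $\sum\Gamma_n\dot p_n/p_n\to\sum\Gamma\dot p/p$, since $|\dot p_n/p_n|\le Ck$. By (4), this proves the claim.

2) For each $k$ take any admissible $\gamma_k$, with vector $\nu_k$. The spaces
$$\mathcal N_k=\{\nu:\nu Q(w)\mathbf 1=0\text{ for all }w\in F_k(\sigma)\}$$
decrease, because $\sum_yQ(y,u)\mathbf 1=\mathbf 1$. They are therefore constant from some $k_0$ on. For $k\ge k_0$ we may take $\nu_k\perp\mathcal N_{k_0}$, and then
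$$\sum_{w\in F_{k_0}(\sigma)}|\nu_kQ(w)\mathbf 1|\le\sum_{w\in F_k(\sigma)}|\nu_kQ(w)\mathbf 1|=\mathbb E|\gamma_k(W_k)|\le1.$$
The left side defines a norm on $\mathcal N_{k_0}^\perp$, so the $\nu_k$ are bounded.

Each ratio $e^iQ(W_k)\mathbf 1/\psi Q(W_k)\mathbf 1$ is a nonnegative supermartingale, and so converges almost surely. Every subsequence thus has a further subsequence along which $\gamma_k(W_k)$ converges almost surely to some $\gamma_\infty\in L^2$. Boundedness in $L^2$ gives convergence in $L^{3/2}$. For $j\le k$, Hölder's inequality, (3) and the martingale property of $S$ yield
$$\frac{|\mathbb E[\gamma_k(W_k)S_k]|}{\sqrt k}\le C\|\gamma_k(W_k)-\gamma_\infty\|_{L^{3/2}}+C\|\gamma_\infty-\mathbb E[\gamma_\infty|\mathcal G_j]\|_{L^2}+C\sqrt{j/k}.$$
Let $k\to\infty$ along the subsequence, and then let $j\to\infty$. ∎

*Lemma 3.4:* If $\theta$ is weakly regular and $\mu$ is any invariant probability measure of $P_\theta$, then $\int a_k^2(\theta,z)\,\mu(dz)\to0$ as $k\to\infty$.

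*Proof:* This is given in the Appendix. ∎

*Lemma 3.5:* Let $\theta$ be weakly regular, let $\theta_n\to\theta$ preserve ranks, and let $t_n\to\infty$. Then $\mathcal I_{t_n}(\theta_n)/t_n\to0$.

*Proof:* Suppose not. Along a subsequence there are $\delta>0$ and initial points $z_n\in\boldsymbol Z$ for which $\mathbb EG_{t_n}^2\ge\delta t_n$ at the parameter $\theta_n$. Let $\mu_n$ be the average of the laws of $Z_0,\dots,Z_{t_n-1}$. By compactness we may assume that $\mu_n\to\mu$ weakly. For continuous $g$,
$$\Big|\int(P_{\theta_n}g-g)\,d\mu_n\Big|\le2\|g\|_\infty/t_n.$$
The joint continuity of (1) shows that $\mu$ is invariant for $P_\theta$.

By Lemma 3.3-1), $(a_k+b_k)^2$ is bounded and upper semicontinuous on $\{\theta,\theta_1,\theta_2,\dots\}\times\boldsymbol Z$. Lemma 3.2 and the portmanteau theorem give, for every $k$,
$$\delta\le\int(a_k+b_k)^2(\theta,z)\,\mu(dz).$$
The right side tends to zero by Lemma 3.3-2), dominated convergence and Lemma 3.4. This is a contradiction. ∎

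We can now prove the result on the information state.

*Theorem 3.6:* Under Assumption 2.1 there is a set $\Theta_0\subset\Theta$ of full Lebesgue measure, containing every regular point, such that for all $\theta\in\Theta_0$ and $K>0$,
$$\lim_{t\to\infty}\ \sup_{\psi_0,\pi}\ \mathbb E^\pi_{\psi_0,\theta}\Big[\max_{s\le t}\ \sup_{|\eta-\theta|\le K/\sqrt t}\|\psi^\eta_s-\psi^\theta_s\|_1\Big]=0.\tag{9}$$
In particular, if $\theta\in\Theta_0$ and Assumption 2.2 holds under $\pi$, then
$$\mathbb E^\pi_{\psi_0,\theta}\|\hat\psi_t-\psi_t\|_1\to0.\tag{10}$$

*Proof:* Add an idle action $*$, with $Q(1,*,\theta)=\mathrm{Id}$ and $Q(y,*,\theta)=0$ for $y\ne1$. It leaves every $\psi^\eta_t$ unchanged. It creates no new nonzero column $Q_\theta(w)\mathbf 1$, so the regular points stay the same. We work in the enlarged model.

Let $\phi_t$ be the sum of $\mathcal I_t/t$ over the $d$ coordinate directions. Let $\Theta_0$ consist of the regular points, together with the weakly regular points that are Lebesgue points of all the functions $\Phi_m=\sup_{t\ge m}\phi_t$. This set has full measure by Lemma 3.1.

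Fix $\theta\in\Theta_0$, and let $B_t$ be the closed ball of radius $K/\sqrt t$ about $\theta$. We claim that
$$\frac1{|B_t|}\int_{B_t}\phi_t(\eta)\,d\eta\to0.\tag{11}$$
At a regular point, Lemma 3.5 gives $\sup_{B_t}\phi_t\to0$. At the other points of $\Theta_0$, the upper limit in (11) is at most $\Phi_m(\theta)$ for every $m$. Lemma 3.5 with a constant sequence gives $\Phi_m(\theta)\to0$, which proves the claim.

Fix $p>d$ and $\eta\in B_t$. By (5), $\|\dot\psi^\eta_t\|_1=\mathbb E_\eta[\,|G_t|\mid W_t]$, where $G_t$ is computed at $\eta$. Using (3), (6) and the Cauchy–Schwarz inequality twice,
$$\begin{aligned}\mathbb E_\theta\|\dot\psi_t^\eta\|_1^p&\le(\mathbb E_\eta\Lambda_t^2)^{1/2}(\mathbb E_\eta|G_t|^{2p})^{1/2}\\&\le C(\mathbb E_\eta G_t^2)^{1/4}(\mathbb E_\eta|G_t|^{4p-2})^{1/4}\le Ct^{p/2}\phi_t(\eta)^{1/4},\end{aligned}$$
where $C$ now also depends on $K$ and $p$.

Morrey's inequality [5, Sec. 4.5] states that a $C^1$ function $g$ on a ball $B$ of radius $r$ satisfies $(\operatorname{osc}_Bg)^p\le Cr^p|B|^{-1}\int_B|\nabla g|^p$. Put $D_{s,t}=\sup_{\eta\in B_t}\|\psi^\eta_s-\psi^\theta_s\|_1$. By (11) and Jensen's inequality,
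$$\sup_{\psi_0,\pi}\mathbb E_\theta D_{t,t}^p\le\frac C{|B_t|}\int_{B_t}\phi_t(\eta)^{1/4}\,d\eta\to0.\tag{12}$$

Given $\pi$, $t$ and $\varepsilon>0$, let $\pi'$ follow $\pi$ until the first $s$ with $D_{s,t}>\varepsilon$, and play $*$ from then on. This is a policy, because $D_{s,t}$ is a function of $W_s$. It satisfies
$$\mathbb P^\pi_{\psi_0,\theta}\big(\max_{s\le t}D_{s,t}>\varepsilon\big)=\mathbb P^{\pi'}_{\psi_0,\theta}(D_{t,t}>\varepsilon).$$
Since $D_{s,t}\le2$, (12) implies (9). Finally,
$$\mathbb E\|\hat\psi_t-\psi_t\|_1\le\mathbb ED_{t,t}+2\,\mathbb P(\hat\theta_t\notin B_t).$$
Letting $t\to\infty$ and then $K\to\infty$ gives (10). ∎

We turn to control. In a general POMDP an early mistake may be irreversible, so no adaptive policy can be expected to attain $v_\theta(\psi_0)$. The next theorem shows that $\pi^a$ is asymptotically optimal from the information state it has reached.

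*Theorem 3.7:* Suppose Assumption 2.1 holds, $\theta\in\Theta_0$, and Assumption 2.2 holds under $\pi^a$. Then the limits
$$J_s=\lim_{n\to\infty}\frac1n\,\mathbb E^{\pi^a}_{\psi_0,\theta}\Big[\sum_{t<n}c(X_t,U_t)\,\Big|\,W_s\Big]$$
exist, and $J_s-v_\theta(\psi_s)\to0$ almost surely. If (2) is an equality for all $\psi$ and $u$, then $\pi^a$ is self-optimizing: $J_\theta(\psi_0,\pi^a)=v_\theta(\psi_0)$.

Equality holds, for example, when $v_\theta$ is constant or when $Q$ does not depend on the action.

*Proof:* By (2), $v_\theta(\psi_t)$ is a bounded submartingale. Call its limit $v_\infty$.

Let $t=l^2$. Let $\varepsilon_l$ be the largest difference, over pure policies, between the $(2l+1)$-stage average costs computed from $(\theta,\psi_t)$ and from $(\hat\theta_t,\hat\psi_t)$. When $\hat\theta_t$ is near $\theta$, (6) gives
$$\varepsilon_l\le\|c\|_\infty\Big(\|\hat\psi_t-\psi_t\|_1+\big[(1+C|\hat\theta_t-\theta|^2)^{2l+1}-1\big]^{1/2}\Big).$$
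By (10) and Assumption 2.2, the bounded variables $\varepsilon_l$ tend to zero in probability.

Given $W_t$, the expected average cost of block $l$ is within $2\varepsilon_l$ of $v_\theta^{2l+1}(\psi_t)$. It therefore converges to $v_\infty$ in $L^1$. Since $W_s$ takes finitely many values and $(2l+1)/l^2\to0$, averaging over blocks gives $J_s=\mathbb E[v_\infty|W_s]$. Both $J_s$ and $v_\theta(\psi_s)$ converge almost surely to $v_\infty$. In the case of equality, $v_\theta(\psi_t)$ is a martingale, so $J_0=v_\theta(\psi_0)$. ∎

Finally we show that neither the rate nor the exceptional set can be dispensed with in Theorem 3.6.

*Theorem 3.8:*

1) Let $\omega_t\to\infty$ with $\omega_t=o(\sqrt t)$. There are a four-state model satisfying Assumption 2.1, affine in $\theta\in\Theta=(\frac14,\frac34)$, an open-loop policy, and times $t_n\to\infty$, such that for every $\theta$,
$$\inf\big\{\|\psi^\eta_{t_n}-\psi^\theta_{t_n}\|_1:\ \eta\in\Theta,\ |\eta-\theta|\ge\omega_{t_n}/\sqrt{t_n}\big\}\to1\quad\text{in probability.}$$
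2) There is a four-state polynomial family satisfying Assumption 2.1 for which (9) fails on a dense set of parameters.

*Proof:* Fix $\lambda\in(0,\frac12]$. The state is a pair $(\alpha,\beta)\in\{0,1\}^2$, and the observations are binary. There are four actions:

- *new* draws $\alpha$ uniformly and sets $\beta=0$;
- *write* $b$, for $b\in\{0,1\}$, replaces $\beta$ by $b$ with probability $\frac12$;
- *read* emits $1$ with probability $\theta+(1-\theta)\beta$ if $\alpha=0$, and $\theta+(1-\theta)\lambda$ if $\alpha=1$, and then sets $\beta=0$.

The actions other than *read* emit an independent Bernoulli$(\theta)$ variable.

Let $q=\sum_{i\le m}b_i2^{-i}\le\frac12$. A *round* writes $b_m,\dots,b_1$, which makes $\beta$ a Bernoulli$(q)$ variable, and then reads. Play *new* followed by $N$ rounds. Under the parameter $\eta$, the readings are independent given $\alpha$, with means
$$p_0=\eta+(1-\eta)q,\qquad p_1=\eta+(1-\eta)\lambda.$$
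Let $\bar R$ be their average, and put $\tilde\theta=(\bar R-q)/(1-q)$ and $\epsilon=\lambda-q$. The final information state is determined by the log-odds of $\alpha$. By Taylor's formula, uniformly in $\eta$, these are
$$L(\eta)=N\Big[\bar R\log\frac{p_1}{p_0}+(1-\bar R)\log\frac{1-p_1}{1-p_0}\Big]=\frac{N\epsilon}{p_0}(\tilde\theta-\eta)+O(N\epsilon^2).\tag{13}$$
Under the true parameter, $\tilde\theta-\theta=O_{\mathbb P}(N^{-1/2}+|\epsilon|)$.

1) Start with $m_1=2$ and $t_0=0$. Given $m_n$ and $t_{n-1}$, choose $m_{n+1}>m_n$ so large that $N_n=4^{m_{n+1}-n}$ exceeds $t_{n-1}$ and
$$\omega_t\ge4^n\sqrt{m_n+2}\quad\text{for all }t\ge N_n.$$
Put $t_n=t_{n-1}+1+N_n(m_n+1)$ and $\lambda=\sum_n2^{-m_n}$. Between times $t_{n-1}$ and $t_n$, play *new* and then $N_n$ rounds with $q=\sum_{i\le n}2^{-m_i}$. For this stage,
$$2^{-n}\le\sqrt{N_n}\,\epsilon\le2^{1-n},\qquad\omega_{t_n}/\sqrt{t_n}\ge4^n/\sqrt{N_n}.$$
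By (13), $L(\theta)\to0$ in probability. For all $\eta$ in the infimum, $|L(\eta)|\ge2^n-O_{\mathbb P}(1)$ uniformly. Thus the true conditional probability of $\alpha=1$ tends to $\frac12$, while the wrongly computed ones approach $\{0,1\}$.

2) Take $(\theta,\lambda)\in(\frac14,\frac34)\times(0,\frac12)$ as the parameter, and let the true $\lambda$ be dyadic. Play *new* and $N$ rounds with $q=\lambda$, so that $t=1+N(m+1)$. The true log-odds are zero. At the parameter $(\theta,\lambda+t^{-1/2})$, the leading term of (13) converges in law to a nondegenerate Gaussian variable, and the remainder is bounded. Hence $|L|\ge1$ with probability bounded away from zero, and (9) fails. ∎

## IV. CONCLUSION

For finite, continuously differentiable models with a fixed zero pattern, a $\sqrt t$-consistent estimate yields a consistent information state at almost every parameter, with no forgetting condition. It also yields a policy that is asymptotically optimal from the current information state. Over this class of models the rate needed for consistency cannot be relaxed. Regularity is sufficient for (9), but we have not characterized the exceptional parameters exactly.

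## APPENDIX

*Proof of Lemma 3.4:* The measure $\mu(dz)\psi(x)$ is invariant for the Markov chain $(Z_r,X_r)$. Take a stationary version $(Z_r,X_r,Y_r)_{r\in\mathbb Z}$, and let $\mathcal F_r=\sigma(Z_s,Y_s:s\le r)$. For every $s<r$, the law of $X_r$ given $Z_s,Y_{s+1},\dots,Y_r$ is $\psi_r$. Hence its law given $\mathcal F_r$ is also $\psi_r$. Below, $W_k$ and $S_k$ refer to the interval $[0,k]$. We write $H$ for entropy and $I$ for conditional mutual information, averaged over the conditioning.

*Step 1: an auxiliary filter.* Let $\mathcal H^n_r=\mathcal F_r\vee\sigma(X_s:s\le r-n)$. The conditional law $\varphi^n_r$ of $X_r$ given $\mathcal H_r^n$ is the filter started at time $r-n$ from $e^{X_{r-n}}$. By reverse martingale convergence,
$$\varphi_r^n\to\varphi_r:=\mathbb P\Big(X_r=\cdot\ \Big|\ \bigcap_n\mathcal H^n_r\Big)\quad\text{almost surely.}$$
Since $\varphi_r(X_r)>0$ almost surely, we may pass to the limit in the filter recursion. This gives $\varphi_{r+1}=T(\varphi_r,Y_{r+1},U_r)$.

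Put $\mathcal E_r=\mathcal F_r\vee\sigma(\varphi_s:s\le r)$. Up to null sets,
$$\mathcal E_r\subset\bigcap_n\mathcal H^n_r,\qquad\mathcal E_{r+1}=\mathcal E_r\vee\sigma(Y_{r+1}).$$
The process from time $0$ has law $\mathbb P_{(\varphi_0,\sigma_0)}$ given $\mathcal E_0$, and law $\mathbb P_{(\psi_0,\sigma_0)}$ given $\mathcal F_0$.

*Step 2: the two filters make the same predictions.* The chain rule gives $\sum_{l\ge0}I(X_0;Y_{l+1}|\mathcal F_l)\le\log N_x$. By stationarity, for fixed $k$,
$$I(X_{-n};Y_1,\dots,Y_k|\mathcal F_0)=\sum_{l=n}^{n+k-1}I(X_0;Y_{l+1}|\mathcal F_l)\to0\quad\text{as }n\to\infty.$$
The left side is the mean relative entropy of $w\mapsto\varphi_0^nQ(w)\mathbf 1$ with respect to $w\mapsto\psi_0Q(w)\mathbf 1$ on $F_k(\sigma_0)$. By Pinsker's inequality, almost surely,
$$(\varphi_0-\psi_0)Q(w)\mathbf 1=0\quad\text{for all }w\in\textstyle\bigcup_kF_k(\sigma_0).\tag{14}$$

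*Step 3: they have nearly the same score.* By (4) and (14),
$$\mathbb E\big|\mathbb E[S_k|\mathcal E_k]-\mathbb E[S_k|\mathcal F_k]\big|\le\mathbb E\sum_{w\in F_k(\sigma_0)}\big|(\varphi_0-\psi_0)\dot Q(w)\mathbf 1\big|.$$
For almost every $(\varphi_0,\psi_0,\sigma_0)$, Lemma 3.1-2) rewrites the sum as $\sum_w|\nu'Q(w)\mathbf 1|$, with $\nu'$ independent of $k$. This is at most $\|\nu'\|_1$. By (3) and (4), the sum is also at most $C\sqrt k$ with a deterministic constant. Dominated convergence gives
$$\mathbb E\big|\mathbb E[S_k|\mathcal E_k]-\mathbb E[S_k|\mathcal F_k]\big|=o(\sqrt k).\tag{15}$$

*Step 4: given $\mathcal E_k$, the endpoints say little about the score.* Let $\iota_j=I(X_0;X_j|\mathcal E_j)$. The field $\mathcal E_j\vee\sigma(X_0)$ lies between $\mathcal F_j\vee\sigma(X_0)$ and $\mathcal H^j_j$, so the law of $X_j$ given this field is $\varphi^j_j$. By stationarity,
$$\iota_j=\mathbb EH(\varphi_0)-\mathbb EH(\varphi_0^j)\to0.$$
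Let $k>2j$ and $\xi=(X_j,\dots,X_{k-j})$. Given $\mathcal E_k$, the states $X_0,\dots,X_k$ form a Markov chain. Hence
$$I(\xi;X_0,X_k|\mathcal E_k)\le I(X_j;X_0|\mathcal E_k)+I(X_{k-j};X_k|\mathcal E_k)\le2\iota_j.$$
For the last inequality, the second term equals $\iota_j$ by stationarity. The first is at most $I(X_j,Y_{j+1},\dots,Y_k;X_0|\mathcal E_j)$, which equals $\iota_j$ by the Markov property.

Let $S'$ be $S_{k-j}-S_j$ clipped to $[-A\sqrt k,A\sqrt k]$, where $A>0$. It is measurable with respect to $\mathcal E_k\vee\sigma(\xi)$, and (3) gives $\mathbb E|S_k-S'|\le C\sqrt j+C\sqrt k/A$. Applying Pinsker's inequality to the conditional expectations of $S'$, we obtain
$$k^{-1/2}\,\mathbb E\big|\mathbb E[S_k|\mathcal E_k,X_0,X_k]-\mathbb E[S_k|\mathcal E_k]\big|\le C\sqrt{j/k}+C/A+2A\sqrt{\iota_j}.\tag{16}$$
Letting $k$, $j$ and $A$ tend to infinity in that order shows that the left side tends to zero.

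*Step 5: conclusion.* By the second identity in (4), $\mathbb E[S_k|\mathcal E_k,X_0,X_k]=\mathbb E[S_k|\mathcal F_k,X_0,X_k]$. Thus (15) and (16) show that
$$R_k=k^{-1/2}\big(\mathbb E[S_k|\mathcal F_k,X_0,X_k]-\mathbb E[S_k|\mathcal F_k]\big)$$
tends to zero in $L^1$. By (3) it is bounded in $L^4$, so it tends to zero in $L^2$. Since $\mathbb ER_k^2=\int a_k^2\,d\mu$, the lemma follows. ∎
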